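# A Subcubic Shortest-Distance Algorithm for Sparse Graphs over Noncommutative Idempotent Closed Semirings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a generic all-pairs shortest-distance algorithm for idempotent closed semirings, with no commutativity assumption. On a graph with $n$ vertices and at most $m$ edges, $n\le m\le n^2$, it performs $O(nm\,(n^2/m)^{\sqrt5-2}\log^5 n)$ semiring operations. This is $O(n^{2.237})$ when $m=O(n)$, where elimination methods can require $\Omega(n^3)$. The algorithm uses random sets, and with high probability one choice of these sets is correct for all inputs of a given size. The main step reduces the problem, with its deeply nested stars, to a star-free problem about simple paths.

We also prove lower bounds for computing a single distance by an algorithm valid over all these semirings. It needs $n(n-1)(n-2)/3$ multiplications on the complete graph and $\Omega(n^{27/13}/\log^3 n)$ operations on a graph of out-degree two.

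*Keywords:* Semirings, algebraic path problem, Kleene algebra, regular expressions, sparse graphs

## Introduction

Many computations on directed graphs multiply weights along a path and add the results over all paths between two vertices. When the weights lie in a semiring, this sum is called the *shortest distance*. A *generic* algorithm computes it through the semiring operations alone. One such algorithm then serves for shortest paths, for data-flow analysis, and for converting automata into regular expressions. In the last two applications, multiplication is not commutative.

For closed semirings, the classical generic algorithms are Kleene's construction and the related elimination methods [11, 1, 2, 13]. They use $O(n^3)$ operations on $n$ vertices, which is optimal for all pairs on dense graphs [10, 9]. Faster methods exist for reducible graphs [17] and graphs with small separators [14]. Sparsity alone does not help elimination: on a bounded-degree expander, every elimination order has cubic cost.

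Mohri [15], taking up a remark of Aho et al. [1, p. 207], gave a generic single-source algorithm that works directly on the edges. It applies to $k$-closed semirings, in which the sums $\overline1\oplus a\oplus a^2\oplus\cdots$ stabilize.[^1] For general closed semirings he falls back on elimination, and he notes that its cost is prohibitive on large graphs. This leaves two questions. Can an exact generic algorithm for closed semirings profit from sparsity alone? Can it solve the single-source problem on $m$ edges in the $O(nm)$ operations of Bellman-Ford?

For idempotent closed semirings, we answer the first question positively. All shortest distances can be computed with

$$O\big(nm\,(n^2/m)^{\sqrt5-2}\log^5 n\big)$$

operations, for $n\le m\le n^2$. This improves on $n^3$ by a polynomial factor whenever $m\le n^{2-\epsilon}$. We know of no earlier subcubic bound for these semirings that holds for all graphs of bounded degree. The answer to the second question is negative, by a polynomial factor, even for one pair of vertices. Our upper and lower bounds for sparse graphs do not match, and the algorithm does not apply to non-idempotent semirings.

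The main difficulty comes from noncommutativity. In a commutative idempotent semiring, nested stars can be flattened [16]. Without commutativity, every regular expression for the paths of an expander nests stars to depth $\Omega(n)$ [8]. We show that all these levels together cost only $O(n^2\log^2 n)$ operations, plus $O(\log n)$ runs of a star-free algorithm for simple paths.

Several ideas are borrowed. Sampling vertices to hit long paths is the technique of Ullman and Yannakakis [18] and Zwick [20]. There a sample must hit one optimal path for each pair, whereas here every path matters. The removal of bad vertices in Lemma 4 adapts an argument used for faulty expander networks [19]. The lower bounds use the endpoints of subexpressions and pumping, as Ehrenfeucht and Zeiger do [4]. They also test a fixed order of operations against a random path, as Eppstein does [5].

Section 1 defines the model and three random families of sets. Section 2 gives the reduction to simple paths. Section 3 solves the simple-path problem and derives the main theorem. Section 4 proves the lower bounds.

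[^1]: See [7] for the convergence rate of iteration over such semirings. See [6] for circuits of size $O(nm)$ for one pair in the commutative case with $k=0$.

## 1. Algebraic and Combinatorial Foundations

### 1.1. Semirings and Programs

An idempotent semiring $(\mathbb K,\oplus,\otimes,\overline0,\overline1)$ is ordered by $a\sqsubseteq b\Leftrightarrow a\oplus b=b$. Suprema refer to this order, which is the reverse of the one in [15].

**Definition 1** *An* idempotent closed semiring *is an idempotent semiring with a unary operation $*$ such that, for all $a,b,c$,*

$$a\otimes b^*\otimes c=\sup_{i\ge0}\ a\otimes b^i\otimes c .$$

These are the $*$-continuous Kleene algebras [12]. They include the closed semirings of [3], in which countable sums exist and are idempotent. They also include every idempotent $k$-closed semiring, with $b^*=\overline1\oplus\cdots\oplus b^k$.

Let $G=(Q,E,w)$ be a directed graph weighted over $\mathbb K$. Loops are allowed, and parallel edges are assumed to have been merged. We put $n=|Q|\ge2$ and $m=\max(n,|E|)$.

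A path is a word of consecutive edges. We write $P(p,q)$ for the set of paths from $p$ to $q$. The elements of $P(q,q)$, including the empty path, are the *cycles* at $q$. The *support* of a path is the set of vertices it visits, and a path is *simple* if it visits no vertex twice. The weight $w[\pi]$ is the ordered product of the edge weights of $\pi$. The shortest distance is

$$\delta(p,q)=\sup_{\pi\in P(p,q)}w[\pi].$$

A *program* is a sequence of instructions, each applying $\oplus$, $\otimes$ or $*$ to edge weights, to $\overline0$ or $\overline1$, or to earlier results. Its *length* is the number of instructions. Its inputs, constants and results are its *values*. The *language* of a value is obtained by running the program in the semiring of subsets of $E^*$, with $w[e]=\{e\}$.

The following lemma is standard [12].

**Lemma 1** *If a value has language $P(p,q)$, then it equals $\delta(p,q)$ in every idempotent closed semiring.*

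*Proof.* We show by induction that a value $v$ with language $L$ satisfies $a\otimes v\otimes c=\sup_{\pi\in L}a\otimes w[\pi]\otimes c$ for all $a,c$. This is immediate for inputs, constants and sums. For a product, apply the hypothesis to the first factor and then to the second. For a star, apply Definition 1 and then the product case to each power. Taking $a=c=\overline1$ proves the lemma. □

From now on, we identify values with their languages. In all our algorithms, a value indexed by $(p,q)$ is by construction a subset of $P(p,q)$, and a value indexed by $q$ is a subset of $P(q,q)$. We only have to prove that no path is omitted.

**Definition 2** *A* cover program *for $G$ is a program without stars whose outputs $d[p,q]\subseteq P(p,q)$ contain all simple paths from $p$ to $q$, for all $p,q\in Q$.*

### 1.2. Sampling Families

For $\Gamma\subseteq Q^2$, let $\Gamma(x)=\{y:(x,y)\in\Gamma\}$. For $B\subseteq T\subseteq Q$, define

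$$F_T(B)=\{x\in T:\ |\Gamma(x)\cap B|\ge|\Gamma(x)\cap(T\setminus B)|\}.$$

The set $F_T(B)$ increases with $B$. If $x\in T\setminus F_T(B)$, then strictly more than half of $\Gamma(x)\cap T$ lies outside $B$.

**Lemma 2** *Let $1\le k\le n$. Independent sampling produces, with probability $1-O(n^{-2})$:*

1. *a set $\Gamma_k$ of $O(n^2\log n/k)$ pairs for which $|F_T(B)|\le|T|/16$ whenever $B\subseteq T\subseteq Q$, $|T|\ge k$ and $|B|\le|T|/4$;*
2. *sets $H_{k,1},\dots,H_{k,2k}\subseteq Q$, each of size $O(n\log n/k)$, such that every set of $k$ vertices is disjoint from at most $k/2$ of them;*
3. *a set $\Delta_k$ of $O(n^3\log n/k^2)$ triples meeting every product $X\times Y\times Z$ of three sets of $k$ vertices.*

*Proof.* Let $C=1024$. Include each possible element with probability $\rho=\min(1,C\ln n/k)$ in the first two cases, and $\rho=\min(1,C\ln n/k^2)$ in the third. Each assertion is immediate when $\rho=1$. Otherwise, the sizes follow from the Chernoff bound, and we argue as follows.

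For the first assertion, fix $T$ of size $t\ge k$ and $B\subseteq T$ of size at most $t/4$. Apply Markov's inequality to $2^{|\Gamma(x)\cap B|-|\Gamma(x)\cap(T\setminus B)|}$. This gives

$$\Pr[x\in F_T(B)]\le(1+\rho)^{|B|}(1-\rho/2)^{t-|B|}\le e^{-\rho t/8}\le n^{-C/8}.$$

These events are independent for different $x$. So $|F_T(B)|>t/16$ has probability at most $2^tn^{-Ct/128}$. Summing over $T$ and $B$ gives at most $\sum_{t\ge k}(4n^{-7})^t$.

The second assertion fails with probability at most $n^k2^{2k}n^{-Ck/2}$. The third fails with probability at most $n^{3k}n^{-Ck}$. □

With probability $1-O(1/n)$, these properties hold for all $k$ at once. We assume that they do. The families do not depend on the edges, the weights or the semiring.

## 2. Generic All-Pairs Shortest-Distance Algorithm

### 2.1. Algorithm and Proofs

Let $G'$ consist of two copies of $G$, on $Q\times\{1\}$ and $Q\times\{2\}$, with an additional edge from $(q,1)$ to $(q,2)$ for each $q$. In this section, we assume that a cover program for $G'$ is given.

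For an array of sets of cycles $C[q]\subseteq P(q,q)$, the procedure Connect$(C)$ runs that program with the following weights. Both copies of an edge $e$ ending at $q$ have weight $w[e]\otimes C[q]$. The edge from $(q,1)$ to $(q,2)$ has weight $C[q]$. The procedure returns the array

$$U[p,q]=C[p]\otimes d[(p,1),(q,2)]\ \subseteq\ P(p,q).$$

A path is *$k$-simple* if it can be written $\gamma_0e_1\gamma_1\cdots e_h\gamma_h$, where $e_1\cdots e_h$ is simple and each $\gamma_i$ is a cycle with support of size at most $k$. The array $C$ is *$k$-complete* if each $C[q]$ contains all cycles at $q$ with support of size at most $k$.

**Lemma 3** *Every path with support of size at most $k$ is $k$-simple. If $C$ is $k$-complete, then $U[p,q]$ contains every path from $p$ to $q$ that is a product of two $k$-simple paths.*

*Proof.* For the first assertion, let $\gamma_0$ end at the last visit to the initial vertex, let $e_1$ be the next edge, and repeat on the remainder.

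For the second, place the two underlying simple paths in the first and second copies of $G$, and join them by the edge between the copies. The result is a simple path of $G'$, so it is covered. The chosen weights and the factor $C[p]$ restore all the cycles. □

Either factor may be empty. In particular, $U[q,q]$ contains the empty path.

Figure 1 shows the algorithm. Each pass through the main loop turns a $k$-complete array into a $k'$-complete one. Lines 7–8 nest $k'$ levels of stars, but each level uses only the $O(n^2\log n/k)$ pairs of $\Gamma_k$.

```
Generic-Sparse-Closure(G)
 1  for each q: C[q] ← w[e]* if there is a loop e at q, and 1̄ otherwise
 2  k ← 1
 3  while k < n
 4     do U ← Connect(C)
 5        k′ ← max(k + 1, ⌊8k/7⌋)
 6        for each x: L_0[x] ← 1̄
 7        for r ← 1 to k′, for each x
 8           do L_r[x] ← (U[x,x] ⊕ ⨁_{y∈Γ_k(x)} U[x,y] ⊗ L_{r−1}[y] ⊗ U[y,x])*
 9        for each q: C[q] ← ⨁_{x∈Q} U[q,x] ⊗ L_{k′}[x] ⊗ U[x,q]
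10        k ← k′
11  return Connect(C)
```

*Figure 1: Computing all shortest distances from a cover program*

A path may avoid $\Gamma_k(x)$ for a long time after visiting $x$, so Line 8 cannot use every visit to $x$. The next proof selects visits that can be used. It does so for paths of arbitrary length.

**Lemma 4** *If $C$ is $k$-complete at Line 4, then it is $k'$-complete after Line 9.*

*Proof.* Let $\pi$ be a cycle at $q$ with support $T$, $|T|\le k'$.

Suppose first that $|T|\le k+1$. Cut $\pi$ at each return to $q$. Each factor is a loop or has the form $e\pi'e'$, where $\pi'$ avoids $q$. In the latter case, $e\pi'$ and $e'$ are $k$-simple. Every factor therefore lies in $U[q,q]$. Hence $\pi\in U[q,q]^*\subseteq L_{k'}[q]$, and the term $x=q$ of Line 9 contains $\pi$.

Now suppose that $k+2\le|T|\le8k/7$. In particular, $k\ge2$.

*Blocks.* Write $\pi=\pi_1\cdots\pi_{N+1}$, where each block is the longest prefix of the remainder with support of size at most $k$. Then $N\ge1$. For $i\le N$, the support $V_i$ of $\pi_i$ has exactly $k$ elements, so

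$$|T\setminus V_i|\le|T|/8 .$$

For each $i\le N$ and $x\in V_i$, mark one visit to $x$ in $\pi_i$ and call it $(i,x)$. By Lemma 3, every subpath of two consecutive blocks belongs to the corresponding entry of $U$.

*Good visits.* Start with $B_i=T\setminus V_i$ for $1\le i\le N$, and repeat the simultaneous update

$$B_i\leftarrow(T\setminus V_i)\cup F_T(B_{i-1})\cup F_T(B_{i+1}).$$

Here $F_T$ is defined by $\Gamma_k$, and terms with index $0$ or $N+1$ are omitted. By monotonicity the sets increase, so they stabilize. By Lemma 2, the bound $|B_i|\le|T|/4$ is preserved, since $1/8+1/16+1/16=1/4$.

Let $Y_i=T\setminus B_i\subseteq V_i$ for the final sets. Then $|Y_i|\ge3|T|/4$, and

$$x\in Y_i,\quad 1\le j\le N,\quad |i-j|=1\quad\Longrightarrow\quad|\Gamma_k(x)\cap Y_j|>\tfrac12|\Gamma_k(x)\cap T|.\tag{1}$$

*Nesting.* We prove the following claim by induction on $r\le k'$.

> If $i\le j$, $x\in Y_i\cap Y_j$ and $|Y_i\cup\cdots\cup Y_j|\le r$, then the subpath from $(i,x)$ to $(j,x)$ belongs to $L_r[x]$.

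The claim is vacuous for $r=0$. For $r\ge1$, cut the subpath at every visit $(h,x)$ with $i\le h\le j$ and $x\in Y_h$. It suffices to show that each factor belongs to the argument of the star in Line 8.

Consider a factor from $(a,x)$ to $(b,x)$. If $b=a+1$, it lies in $U[x,x]$. Otherwise, by (1), each of $Y_{a+1}$ and $Y_{b-1}$ contains more than half of $\Gamma_k(x)\cap T$. So there is a vertex

$$y\in\Gamma_k(x)\cap Y_{a+1}\cap Y_{b-1}.$$

The union $Y_{a+1}\cup\cdots\cup Y_{b-1}$ omits $x$, and thus has at most $r-1$ elements. By induction, the subpath from $(a+1,y)$ to $(b-1,y)$ lies in $L_{r-1}[y]$. The parts of the factor before and after it lie in $U[x,y]$ and $U[y,x]$. This proves the claim.

Finally, choose $x\in Y_1\cap Y_N$, which is nonempty by the size bound. Cutting $\pi$ at $(1,x)$ and $(N,x)$ shows that $\pi\in U[q,x]\otimes L_{k'}[x]\otimes U[x,q]$. □

### 2.2. Complexity

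**Theorem 1** *Suppose that the cover program for $G'$ has length $S$. Then* Generic-Sparse-Closure *computes all shortest distances of $G$, over every idempotent closed semiring, with $O(S\log n+n^2\log^2n)$ operations.*

*Proof.* Line 1 makes $C$ $1$-complete. By Lemma 4, it is $n$-complete at Line 11. By Lemma 3, the returned entries have languages $P(p,q)$, and Lemma 1 applies.

There are $O(\log n)$ passes. In each pass, Lines 4 and 9 cost $S+O(n^2)$. Since $k'\le2k$, Lines 6–8 cost $O(k(n+|\Gamma_k|))=O(n^2\log n)$. □

## 3. Generic Simple-Path Algorithm

### 3.1. Algorithm and Proofs

We now construct a cover program for an arbitrary graph $G$. It maintains an array $d$ whose entries only increase.

The procedure Right$(X,c)$ performs $c$ rounds of Bellman-Ford relaxation from the sources in $X$. In each round, for every $p\in X$ and every edge $e$ from $x$ to $y$, it executes

$$d[p,y]\leftarrow d[p,y]\oplus(d[p,x]\otimes w[e]).$$

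The procedure Left$(X,c)$ is symmetric. It executes $d[x,q]\leftarrow d[x,q]\oplus(w[e]\otimes d[y,q])$ for $q\in X$. Each procedure costs $O(|X|cm)$.

Fix a simple path with vertices $v_0,\dots,v_N$. An interval $[i,j]\subseteq[0,N]$ has length $j-i$, and is *known* if its subpath belongs to $d[v_i,v_j]$. If $[i,j]$ is known and $v_i\in X$, then Right$(X,c)$ makes $[i,j+y]$ known for every $0\le y\le\min(c,N-j)$.

The procedure Extend of Figure 2 lengthens known intervals more cheaply than Bellman-Ford does. One end advances in short steps, by recursion. Whenever it reaches a sampled vertex, the other end can take a long step. These long steps are cheap because few vertices are sampled.

Let $\theta=(\sqrt5-1)/2$, so that $\theta^2=1-\theta<1/2$. Fix a constant $r_0$ such that, for all $r\ge r_0$, the integer $b=\lfloor r^{1-\theta}\rfloor$ satisfies $b\ge2$ and $3b(b+1)\le r$.

```
Extend(r)
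 1  if r < r_0 then Right(Q, 4r); Left(Q, 4r); return
 2  b ← ⌊r^(1−θ)⌋;  c ← ⌈8r/b⌉
 3  for t ← 1 to 2b do { Extend(b); Right(H_{b,t}, c) }
 4  for t ← 1 to 2b do { Extend(b); Left(H_{b,t}, c) }

Generic-Cover(G, ℓ)
 1  for each p, q: d[p,q] ← 1̄ if p = q, and 0̄ otherwise
 2  Right(Q, 1)
 3  for each r = 1, 2, 4, … with r ≤ 3ℓ do Extend(r)
 4  repeat ⌈log₂ n⌉ times
 5     for each (p,x,q) ∈ Δ_ℓ do d[p,q] ← d[p,q] ⊕ (d[p,x] ⊗ d[x,q])
 6     Extend(ℓ)
```

*Figure 2: A cover program with parameter $1\le\ell\le n$*

**Lemma 5** *Suppose that $[i,j]$ is known, $r\le x,y\le4r$, and $[i-x,j+y]\subseteq[0,N]$. After* Extend$(r)$*, the interval $[i-x,j+y]$ is known.*

*Proof.* We use induction on $r$. The case $r<r_0$ is immediate. Otherwise, put $\beta=b(b+1)$ and $z=y-3\beta\in[0,4r]$. We first show that Line 3 makes $[i-2\beta,\ j+\beta+z]$ known.

For $1\le h\le b$, let

$$X_h=\{v_{i-u}:\ 2hb\le u<2hb+b\}.$$

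Since the path is simple, $|X_h|=b$. By Lemma 2, $X_h$ misses $H_{b,h+\tau}$ for at most $b/2$ values of $\tau\in\{0,\dots,b-1\}$. By averaging, there is a $\tau$ for which $X_h$ meets $H_{b,h+\tau}$ for at least $b/2$ indices $h$. Call these indices *successful*.

Choose $u_h\in[2hb,2hb+b)$, with $v_{i-u_h}\in H_{b,h+\tau}$ when $h$ is successful. Put $u_0=0$ and $u_{b+1}=2\beta$. All differences $u_h-u_{h-1}$ lie in $[b,4b]$.

A known interval stays known, so we may ignore the first $\tau$ iterations. For $h=1,\dots,b+1$, use the recursive call in iteration $h+\tau\le2b$ to move the left end to $i-u_h$ and the right end by $b$. If $h$ is successful, the following call to Right moves the right end by any further amount from $0$ to $c$. Since $cb/2\ge4r$, these amounts can be chosen to sum to $z$. All intervals used lie within $[i-2\beta,\ j+\beta+z]$, which is therefore known.

By symmetry, Line 4 extends this interval by $2\beta$ on the right and by $\beta+(x-3\beta)$ on the left. The result is $[i-x,j+y]$. □

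**Lemma 6** Generic-Cover$(G,\ell)$ *is a cover program.*

*Proof.* Intervals of length $0$ or $1$ are known after Line 2. For an interval of length $\lambda\in[2,6\ell]$, let $r$ be the largest power of two not exceeding $\lfloor\lambda/2\rfloor$. Apply Lemma 5 to a middle vertex, with $x=\lfloor\lambda/2\rfloor$ and $y=\lceil\lambda/2\rceil$. This shows that the interval is known after Line 3.

Suppose that all intervals of length at most $K$ are known, where $K\ge6\ell$. Consider an interval of length $\lambda\in(K,2K]$. Number its positions from $0$ to $\lambda$, and put $h=\lfloor\lambda/2\rfloor$. By Lemma 2, some triple of $\Delta_\ell$ occurs at positions

$$a_1\in[\ell,2\ell),\qquad a_2\in[h,h+\ell),\qquad a_3\in(\lambda-2\ell,\lambda-\ell].$$

We have $a_1<a_2<a_3$, and both gaps are at most $h\le K$. So Line 5 makes $[a_1,a_3]$ known, and Line 6 extends it to $[0,\lambda]$. Each repetition thus doubles $K$. A simple path has fewer than $n$ edges, so the repetitions suffice. □

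### 3.2. Complexity

**Theorem 2** *Every graph has a cover program of length $O(nm\,(n^2/m)^{\sqrt5-2}\log^4n)$.*

*Proof.* Write the cost of Extend$(r)$, for $r\le3n$, as $g(r)\,r^\theta nm$. Its calls to Right and Left cost

$$O\big(b\cdot(n\log n/b)\cdot cm\big)=O(r^\theta nm\log n).$$

It makes $4b$ recursive calls, and $b^{1+\theta}\le r^{1-\theta^2}=r^\theta$. Hence $g(r)\le4g(b)+O(\log n)$. Since $b\le\sqrt r$, the recursion has depth at most $\log_2\log_2n+O(1)$. Therefore $g(r)=O(\log^3n)$.

It follows that Generic-Cover costs

$$O\big(nm\,\ell^\theta\log^4n+n^3\ell^{-2}\log^2n\big).$$

Take $\ell=\lceil(n^2/m)^{1-\theta}\rceil$. Since $\theta(1-\theta)=2\theta-1=\sqrt5-2$, both terms satisfy the stated bound. □

**Theorem 3** *With probability $1-O(1/n)$ over the sampling families, the following holds simultaneously for all graphs on $n$ vertices, all idempotent closed semirings and all weights.* Generic-Sparse-Closure, *using* Generic-Cover, *computes every $\delta(p,q)$ exactly with*

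$$O\big(nm\,(n^2/m)^{\sqrt5-2}\log^5n\big)$$

*semiring operations, where $m=\max(n,|E|)$.*

*Proof.* Use Lemma 2 for vertex sets of sizes $n$ and $2n$. Apply Theorem 2 to $G'$, which has at most $3m$ edges, and then apply Theorem 1. □

Taking the weights to be the transition labels of an automaton gives the following consequence.

**Corollary 1** *Every finite automaton with $n$ states and $O(n)$ transitions has an equivalent regular expression with $O(n^{\sqrt5}\log^5n)$ distinct subexpressions.*

## 4. Lower Bounds for Single-Source Problems

Consider an algorithm that creates semiring elements only by applying $\oplus$, $\otimes$ and $*$ to the weights, the constants $\overline0,\overline1$, and earlier results. It may branch on equality tests, as the algorithm of [15] does. Suppose that it computes $\delta(s,t)$ over all idempotent closed semirings. Its run on the weights $w[e]=\{e\}$ is then a program with output language $P(s,t)$.

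It therefore suffices to bound the length of such programs. The bounds also apply to algorithms for the closed semirings of [15], since these include the semiring of languages.

### 4.1. Derivations

Fix a strongly connected graph, vertices $s\ne t$, and a program with output $P(s,t)$. A *derivation* of an output word is a tree recording how the program produces it. Each node carries a value and a factor of the word. A sum node has one child, with the same factor. A product node has two children, which split the factor. A star node has one child for each nonempty word in its iteration.

A value is *useful* if it carries a nonempty factor in some derivation.

**Lemma 7** *Each useful value has a* type *$(p,q)$ such that all its nonempty words are paths from $p$ to $q$. If a star node has at least two children, then all of them carry cycles.*

*Proof.* Suppose that the value carries $\pi\in P(p,q)$ in a derivation of $\alpha\pi\beta$. For any other word $\pi'$ of the value, $\alpha\pi'\beta$ is also an output word. It is therefore a path from $s$ to $t$, which forces $\pi'\in P(p,q)$. Consecutive children of a star have the same type $(p,q)$ and are adjacent in a path, so $p=q$. □

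In particular, the derivation of a simple path has no star node with two children. Replacing every $y^*$ by $\overline1\oplus y$ thus turns an all-pairs program into a cover program of the same length. This is a converse to Theorem 1.

**Lemma 8** *Let $\gamma$ be a cycle of length $L$ through $L$ distinct vertices, and let $2\le\lambda\le L$. Some derivation has a product node whose factor is a subpath of a power of $\gamma$, has length at least $\lambda$, and is split into two factors shorter than $\lambda$.*

*Proof.* Choose paths $\alpha,\beta$ with $\alpha\gamma\beta\in P(s,t)$, and consider a derivation of $\alpha\gamma^N\beta$. A nonempty cycle inside $\gamma^N$ has length at least $L$.

Suppose that no node has a factor of length at least $L$ inside $\gamma^N$. By Lemma 7, if a star node has several children, each of them contains an edge of $\alpha$ or $\beta$. So every node has at most $|\alpha|+|\beta|+2$ children. The depth is bounded by the program length, which is impossible for large $N$.

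Hence some node has a factor of length at least $L$ inside $\gamma^N$. Descend from it as long as a child has length at least $\lambda$. The last node is neither a leaf nor a sum, and by Lemma 7 it is not a star. It is the required product node. □

### 4.2. Complete Graphs

**Theorem 4** *On the complete directed graph, every program with output $P(s,t)$ has at least $n(n-1)(n-2)/3$ multiplications.*

*Proof.* Apply Lemma 8 to a directed triangle, with $\lambda=2$. We obtain a multiplication whose operands have as types two consecutive edges of the triangle. These types determine the triangle. There are $n(n-1)(n-2)/3$ directed triangles. □

Gaussian elimination solves the single-source problem with $n^3/3+O(n^2)$ multiplications. On complete graphs it is thus optimal among generic algorithms, including the leading constant.

### 4.3. Graphs of Out-Degree Two

The de Bruijn graph has the $n=2^d$ binary words of length $d$ as vertices. Its $2n$ edges lead from $b_1b_2\cdots b_d$ to $b_2\cdots b_db$, for $b\in\{0,1\}$.

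**Theorem 5** *On the de Bruijn graph, every program with output $P(s,t)$ has length $\Omega(n^{27/13}/\log^3n)$.*

*Proof.* Let $d$ be large and $M=\lfloor n^{1/13}/d^3\rfloor$. Suppose that the program has at most $Mn^2$ values. Put

$$D=128\,dMn,\quad r=2^{14}d^2M,\quad R=3d^2r,\quad j=2^{18}MR^2,\quad L=8jR .$$

Then $L$ is a multiple of $d$, and $L=O(M^4d^{12})$. We construct a cycle of length $L$ that contradicts Lemma 8.

*A random cycle.* Call a vertex *heavy* if it occurs in the types of more than $D$ useful values. At most $n/(64d)$ vertices are heavy. Call a pair of vertices $(x,y)$ *bad* if some length-$d$ window of the word $xy$ is heavy. There are $d+1$ windows, so at most $n^2/32$ pairs are bad.

Discard each $x$ that occurs first in more than $n/4$ bad pairs, or second in more than $n/4$ bad pairs. At least $3n/4$ vertices remain. Choose $x_1,\dots,x_{L/d}$ successively and uniformly among them, subject to no cyclically consecutive pair being bad. Each step, including the last, has at least $n/4$ choices. Consequently, an event depending on $h$ of the words $x_i$ has at most $4^h$ times its probability under independent uniform choices.

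Concatenate the words cyclically, and let $v_u$ be the length-$d$ window at position $u$. The vertices $v_u$ form a cycle $\gamma$ of length $L$, and none of them is heavy. Call two positions *far* if their cyclic distance is at least $d$. For pairwise far positions $u_1,\dots,u_h$ and any vertices $z_1,\dots,z_h$,

$$\Pr[v_{u_1}=z_1,\dots,v_{u_h}=z_h]\le(16/n)^h.\tag{2}$$

*Four unlikely events.*

(a) Two distinct positions carry the same vertex. For uniform bits, two given windows agree with probability $1/n$, even if they overlap. So this event has probability at most $256L^2/n=o(1)$.

(b) Some multiplication has operand types $(v_u,v_{u'})$ and $(v_{u'},v_{u''})$, with $u,u',u''$ pairwise far. By (2), the probability is at most

$$Mn^2L^3(16/n)^3=O(M^{13}d^{36}/n)=o(1).$$

(c) There are pairwise far positions $u,u_1,\dots,u_r$ and distinct values $g_1,\dots,g_r$ with the following properties. The $u_i$ advance in one direction, with gaps in $[d,2d)$. The $g_i$ occur in decreasing program order. Either every $g_i$ has type $(v_u,v_{u_i})$, or every $g_i$ has type $(v_{u_i},v_u)$.

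There are at most $4L^2d^r$ choices of positions and of the alternative for the types. There are at most $n$ choices for the non-heavy vertex $v_u$, and then at most $\binom Dr$ choices of values. By (2), the probability is at most

$$4L^2d^r\,n\binom Dr\Big(\frac{16}n\Big)^{r+1}\le64L^2\Big(\frac{16e\,dD}{rn}\Big)^r\le64L^2\,2^{-r}=o(1).$$

(d) There are $j$ nested intervals of $\gamma$, with pairwise far endpoints, and $j$ distinct values whose types are the pairs of end vertices of these intervals. Larger intervals correspond to later values. By (2), the probability is at most

$$2j\binom L{2j}\binom{Mn^2}j\Big(\frac{16}n\Big)^{2j}\le2j\Big(\frac{4096\,e^3MR^2}j\Big)^j\le2j\,2^{-j}=o(1).$$

Fix a cycle $\gamma$ for which none of the four events occurs.

*The contradiction.* Since (a) fails, Lemma 8 applies with $\lambda=L/4$. It gives a node whose factor is an interval of $\gamma$ with length in $[L/4,L/2)$. Descend from this node to a leaf, always taking a longest child.

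No star on the way has two children, by Lemma 7. At each product, the shorter factor has length less than $d$, because (b) fails. We obtain nested intervals shrinking to one edge, and each step moves at most one end, by less than $d$. The corresponding values occur in strictly decreasing program order.

Consider the part of this sequence in which the lengths are at least $d$. While one end is fixed, the other moves by less than $2dr$. Otherwise, repeatedly selecting its first position at distance at least $d$ from the previous selection would give (c).

If one end moves by less than $d$ during some stretch of the sequence, it takes at most $d$ positions. The other end then moves by less than $2d^2r$. Hence, whenever the length decreases by at least $R$, both ends move by at least $d$.

For $h=1,\dots,j$, select the first interval of length at most $2hR$. The initial length is at least $L/4=2jR$, so the selected interval has length greater than $2hR-d$. Consecutive selected lengths differ by at least $R$, and the smallest exceeds $d$. The $2j$ endpoints are therefore pairwise far. This is event (d), a contradiction.

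The program thus has more than $Mn^2$ values, of which only $2n+2$ are inputs or constants. □

## 5. Conclusion

Over idempotent closed semirings, commutative or not, sparsity alone is enough to beat the cubic cost of Kleene's construction. Nested stars add only a logarithmic factor, and a nearly quadratic term, to the worst-case cost of covering simple paths. By Theorem 1, any better cover program gives a better algorithm for all these semirings.

For a single source, stars do change the complexity. Bellman-Ford covers the simple paths from a source with $O(nm)$ operations, and Theorem 5 shows that no generic algorithm for closed semirings achieves this bound.

For graphs with $O(n)$ edges, the exponent of both the single-source and the all-pairs problem lies between $27/13$ and $\sqrt5$. We have not determined it. Our algorithm produces many paths more than once, so it relies on idempotence. Whether a subcubic generic algorithm exists for sparse graphs over the non-idempotent closed semirings of [15] remains open.
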